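# How Much Is a Skip Connection Worth? The Sample Complexity of Learning Residual ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the strength of an identity shortcut governs the cost of learning a 1-hidden layer ReLU network. The teacher has $k$ neurons and $d$-dimensional Gaussian inputs. Its weights are the identity plus a Gaussian residual of relative size $\gamma$. Earlier guarantees that use the shortcut need $\gamma$ to be small. For every $\gamma$, and $k\le 0.99d$, we give a polynomial-time initialization after which one step of alternating minimization returns the exact weights, using
$$\widetilde O\big(dk+k^2\min\{\gamma^4,k\}\big)$$
samples. We prove a matching lower bound. Fewer than $dk$ samples cannot determine the weights. Below $k^2\min\{\gamma^4,k\}$ samples, up to logarithms, no polynomial of polylogarithmic degree in the labels does noticeably better than returning the identity. This holds for noiseless labels and arbitrary preprocessing of the inputs.

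## 1 Introduction

**Motivation.** Jagatap and Hegde [JH18] train ReLU networks by alternating minimization (AM): freeze the activation patterns, solve a least-squares problem, and repeat. Their guarantee needs $\widetilde O(dk^2)$ samples and a good starting point, and they single out initialization as the expensive stage. They also observe that a residual network supplies its own starting point, the identity.

That argument, like the earlier one of Li and Yuan [LY17], assumes that the teacher is already close to the identity. A shortcut much weaker than the residual branch no longer puts us near the teacher, but it still says something about every neuron. We ask how many samples this information is worth.

**Our contributions.** Let the effective weights be $W=\mathbf I+\gamma G/\sqrt k$, with $G$ standard Gaussian. We locate the threshold for efficient recovery, up to logarithms, at
$$n^*=dk+k^2\min\{\gamma^4,k\}.$$

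Theorem 1 and Corollary 1 give a polynomial-time algorithm that recovers $W$ exactly from $\widetilde O(n^*)$ samples. The guarantee also covers deterministic teachers.

Theorem 2, our main result, shows that the second term of $n^*$ is necessary for low-degree polynomial estimators. These are a standard proxy for efficient algorithms [SW22], and the theorem is unconditional within that class. The first term is necessary for exact recovery by any method.

For $k$ proportional to $d$, there are three regimes:

- A shortcut of any constant strength brings the cost down to the parameter count $d^2$.
- A weaker shortcut costs $d^2\gamma^4$. It still helps although each neuron is almost orthogonal to its shortcut.
- At $\gamma=d^{1/4}$ the cost reaches $d^3$, which is achievable with no shortcut.

**Techniques.** Each shortcut has overlap about $1/\gamma$ with its neuron. A tensor power step turns this into a signal of size $\gamma^{-3}$ against noise of size $k/\sqrt n$. The overlap therefore grows once $n\gg k^2\gamma^4$.

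The lower bound faces three obstacles. The labels have no noise. The quadratic part of the network is easy to learn and couples all the neurons. The shortcuts give the neurons different distributions.

We tilt the prior by the observed statistics and seek a low-variance unbiased estimator of a neuron's tilted mean. We build it by repeated substitution, spending a fresh block of neurons each time. The substitution is a contraction below the claimed threshold. A high-order Hermite component of the ReLU plays the role of the missing noise.

| Paper | Teacher | Samples | Type |
|---|---|---|---|
| [ZSJBD17] | dense, well-conditioned | $d\,\mathrm{poly}(k,\log d)$ | algorithm |
| [RL24] | orthonormal, even part of the ReLU | $\widetilde O(dk^3)$ | algorithm |
| [LY17] | small residual | polynomial | algorithm |
| [JH18] | small residual | $\widetilde O(dk^2)$ | algorithm |
| This paper | residual of any size | $\widetilde O(n^*)$ | algorithm |
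| This paper | residual of any size | $\widetilde\Omega(n^*)$ | low-degree lower bound |

**Comparison with prior work.** Positive sums of ReLUs are now learnable in polynomial time without conditioning assumptions [DDWZ26, Zh26]. Our question concerns the exponents in the sample size. Barbier et al. [BCNPS25] give replica predictions and experiments suggesting that individual neurons of a dense network can be hard to find at $n\asymp d^2$. Zimmermann et al. [ZBGL26] study how a linear input-to-output skip changes the population landscape. We know of no earlier tradeoff between shortcut strength and sample size for this model.

Several tools are borrowed. Moment tensors of networks appear in [ZSJBD17, GLM18]. Richard and Montanari [RM14] showed that side information helps iterative methods for a single tensor spike. Our treatment of the dense endpoint follows [MSS16, SS17]. Proving low-degree estimation bounds by a dual certificate is due to Sohn and Wein [SW25], building on [SW22], and the diagram expansion of Gaussian cumulants is classical. The new ingredient in the lower bound is the construction of the certificate.

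**Paper organization.** Section 2 fixes the model. Section 3 gives the algorithm, its analysis and the lower bound. Section 4 discusses limitations. Appendix A proves the supporting lemmas.

## 2 Mathematical model

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_6$ for the $\ell_6$ norm. The vector $c_{-q}$ is $c$ without entry $q$, and $c^{\circ3}$ is its entrywise cube. The Hermite polynomials are $\mathrm{He}_p$. The Hermite tensors $H_p(x)$ satisfy $\mathbb E\langle H_p,Z\rangle^2\le p!\,\|Z\|_F^2$. Large constants are denoted by $C$. Running times count real arithmetic operations, with eigendecomposition as a primitive.

**Residual ReLU network.** For $W=[w_1\dots w_k]\in\mathbb R^{d\times k}$ with $k\le d$, put
$$f_W(x)=\sum_{q=1}^k\sigma(\langle w_q,x\rangle),\qquad \sigma(z)=\max\{z,0\}.$$
We observe independent $x_a\sim\mathcal N(0,I_d)$ and $y_a=f_W(x_a)$ for $a\le n$. The *random residual model* is
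$$W=\mathbf I+\frac{\gamma}{\sqrt k}\,G,\qquad \mathbf I=[e_1\dots e_k],\tag{1}$$
where $G$ has independent $\mathcal N(0,1)$ entries and $\gamma>0$ is known. On the skipped coordinates, the residual has spectral norm about $2\gamma$. Throughout,
$$\lambda=\min\{\gamma,k^{1/4}\}.$$

Let $U$ have columns $u_q=w_q/\|w_q\|$. Call $W$ *$\kappa$-conditioned* if its singular values lie in $[1/\kappa,\kappa]$. Call it *$\ell$-anchored* if, for every $q$, the vector $c=U^\top e_q$ satisfies
$$\|c_{-q}\|_6\le c_q/8,\qquad \|c\|+\sqrt{k/d}\le \ell\,c_q.\tag{2}$$

Gaussian integration by parts gives
$$M:=\sqrt{2\pi}\,\mathbb E[f_WH_2]=WU^\top,\qquad T:=-\sqrt{2\pi}\,\mathbb E[f_WH_4]=\sum_q\|w_q\|\,u_q^{\otimes4}.\tag{3}$$
In particular, $T(z,z,z,\cdot)=W(U^\top z)^{\circ3}$.

## 3 Algorithm and Analysis

Each occurrence of $\widehat M$ or $\widehat T$ below is an empirical version of (3) on a fresh batch, shared by all $q$. Before averaging, we subtract from the labels their least-squares affine fit, computed on a separate batch. This does not change (3).

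> **Algorithm 1**
>
> 1. Let $Q$ hold the top $k$ eigenvectors of $\widehat M$. Set $\widehat\Omega=Q(Q^\top\widehat MQ)^{-1}Q^\top$.
> 2. For each $q$, set $z_q=\widehat\Omega\widehat Me_q$. Repeat $O(\log d)$ times: $z_q\leftarrow\widehat\Omega\,\widehat T(z_q,z_q,z_q,\cdot)$, then normalize.
> 3. Let $\hat u_q$ be the direction of $\widehat T(z_q,z_q,z_q,\cdot)$. Set $\hat w_q=\hat u_q/(\hat u_q^\top\widehat\Omega\hat u_q)$.
> 4. Repeat $O(\log d)$ times: choose $V$ of bounded norm near $\widehat W$, recompute $\widehat\Omega$, set $z_q=\widehat\Omega v_q$, and redo line 3. Here moments are estimated from the labels $y-f_V(x)$, and the known moments of $f_V$ are added back.
> 5. On a fresh batch $(X,y)$, take one AM step. That is, set $p_q=\mathbb 1\{X\hat w_q\ge0\}$ and $B=[\operatorname{diag}(p_1)X\ \dots\ \operatorname{diag}(p_k)X]$, and return $\arg\min_{W'}\|B\operatorname{vec}(W')-y\|$.

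Without a useful shortcut, line 2 is replaced by the dense routine of Section 3.2.

### 3.1 Algorithmic guarantees

**Theorem 1.** *For every $\kappa\ge1$ there is $C$ such that the following holds. Let $d\ge k\ge C$ and let $W$ be $\kappa$-conditioned. In time $d^C$, with probability at least $1-d^{-10}$:*

*(a) If $W$ is $\ell$-anchored with $1\le\ell\le k^{1/3}$, Algorithm 1 returns $W$ from $C(dk+k^2\ell^4)\log^6d$ samples.*

*(b) In any case, its dense variant returns $W$, up to column order, from $C(dk+k^3)\log^6d$ samples.*

*Proof.* In case (b), put $\ell=k^{1/4}$. Let $\eta$ be a small constant depending on $\kappa$. The implied constants in error bounds depend on $\kappa$ but not on $\eta$. Use batches of size $N=\lceil\eta^{-2}(dk+k^2\ell^4)\log^5d\rceil$, so that
$$\xi:=\sqrt{k\log^5d/N}\le\eta\min\{d^{-1/2},\,\ell^{-2}k^{-1/2}\}.\tag{4}$$

Say that a function $r$ has *level* $\delta$ if $\|r\|_{L^2}\le\delta\sqrt k$ and $\|r\|_{L^p}\le\delta k\sqrt p$ for all $p\ge2$. By Lemma 1, labels of level $\delta$ estimate a moment matrix with at most $m$ rows and columns to error $O(\delta\xi\sqrt m)$. By Lemma 2, the original labels have level $O(1)$ once the affine fit is removed.

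*Line 1.* We have $\|\widehat M-M\|=O(\eta)$, so $Q^\top MQ\succeq I/C$. Put $\Omega=Q(Q^\top MQ)^{-1}Q^\top$. Since $Q^\top MQ=(Q^\top W)(U^\top Q)$ is a product of square matrices,
$$U^\top\Omega W=I\tag{5}$$
holds exactly, even though $Q$ is only approximate. The second batch estimates a $k\times k$ matrix, so $\|\widehat\Omega-\Omega\|=O(\eta/\ell^2)$.

*Lines 2 and 3.* Call $z\ne0$ a *$\delta$-probe* for $q$ if $c=U^\top z$ satisfies $\|z\|=O(|c_q|)$ and $\|c_{-q}\|_6\le\delta|c_q|$. Section 3.2 shows that line 2 gives an $O(\eta)$-probe for each $q$, with $c_q>0$ in case (a).

For a $\delta$-probe,
$$T(z,z,z,\cdot)=c_q^3\big(w_q+O(\delta^3)\big).$$
Labels of level $\delta'$ estimate this vector to error $O(\eta\delta'|c_q|^3)$, and estimate $\Omega$ to error $O(\eta\delta')$. By (5), $u_q^\top\Omega u_q=1/\|w_q\|$. Hence
$$\|\hat w_q-\operatorname{sign}(c_q)w_q\|=O(\delta^3+\eta\delta').\tag{6}$$
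The first estimates thus have error $O(\eta)$. Assume for now that all signs are positive.

*Line 4.* Suppose each column has error at most $\delta=O(\eta)$. Find $V$ with $\|V\|\le2\kappa$ and $\|v_q-\hat w_q\|\le2\delta$ for all $q$. This convex problem has $W$ as a feasible point with slack $\delta$, so the ellipsoid method solves it.

By Lemma 2, the new labels have level $O(\delta)$. By (5), $\widehat\Omega v_q$ is an $O(\delta)$-probe. By (6), the new error is $O(\delta^3+\eta\delta)\le\delta/2$. We stop when $\delta\le d^{-20}$.

*Signs in case (b).* Let $\pi\in\{\pm1\}^k$ hold the signs in (6). Then
$$f_W(x)-f_{W\operatorname{diag}(\pi)}(x)=\tfrac12\langle W(\mathbf 1-\pi),x\rangle.$$
The affine fit removes this function exactly, so line 4 converges to $W\operatorname{diag}(\pi)$. The final fitted slope of $y-f_V$ is $\frac12W(\mathbf1-\pi)+O(k\delta)$. Applying the pseudoinverse of $V$ gives $\frac12(\pi-\mathbf1)+O(k\delta)$, which reveals $\pi$.

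*Line 5.* Use $Cdk$ samples. The probability that any activation is wrong is $O(dk^2\delta)$. If none is, then $B\operatorname{vec}(W)=y$, and this solution is unique by Lemma 3.

We used $O(\log d)$ batches and $O(k^2\log d)$ applications of Lemma 1. A union bound completes the proof. ∎

**Corollary 1.** *In model (1) with $C\le k\le0.99d$, the weights can be recovered exactly, up to column order, in polynomial time from $C(dk+k^2\lambda^4)\log^6d$ samples, with probability at least $1-k^{-9}$.*

*Proof.* Put $\varsigma=\gamma\sqrt{d/k}$. With probability at least $1-e^{-d/2}$, the residual has norm at most $3\varsigma$. If $\varsigma\le1/6$, then $W$ is $2$-conditioned.

Otherwise $\|W\|\le9\varsigma$. For a fixed unit vector $v$, we have $\mathbb P(\|Wv\|\le2t\varsigma)\le(Ct)^d$. A $(t/9)$-net of the sphere has at most $(27/t)^k$ points. For a small constant $t$, a union bound gives $\sigma_{\min}(W)\ge t\varsigma$ except with probability $e^{-d}$. In both cases, $W/(1+\varsigma)$ is $O(1)$-conditioned.

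If $\gamma>k^{1/4}$, apply Theorem 1(b). Otherwise, with probability $1-k^{-10}$, every row $q\le k$ of $W$ has the following properties:

- Its diagonal entry is at least $1/2$.
- Its Euclidean norm is $O(1+\gamma)$.
- Its off-diagonal $\ell_6$ norm is $O(\gamma k^{-1/3}\sqrt{\log k})=o(1)$.

Since $(1+\varsigma)\sqrt{k/d}\le1+\gamma$, condition (2) holds with $\ell=O(1+\gamma)$. Apply Theorem 1(a). ∎

When $\gamma\ll\sqrt{k/\log k}$, the column order is also recovered, because the largest entry of row $q$ lies in column $q$.

### 3.2 Techniques for initialization

#### Networks with skipped connections

Put $\Delta=U^\top\widehat\Omega W-I$, so $\|\Delta\|=O(\eta/\ell^2)$. All iterates of line 2 lie in the range of $Q$, where $\|z\|=O(\|U^\top z\|)$. Call $c$ *$\rho$-good* if
$$c_q>0,\qquad \|c_{-q}\|_6\le c_q/2,\qquad \|c\|\le\rho c_q.$$

Let $c=U^\top e_q$. The first iterate has overlap vector $c+\Delta c+\zeta$, where $\zeta$ is the sampling error. Lemma 1 with $m=1$ gives $\|\zeta\|_\infty=O(\xi)$. By (2) and (4), $\xi\le\eta\ell c_q/\sqrt k$. Since $\ell\le k^{1/3}$,
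$$\|\Delta c\|=O(\eta c_q),\qquad \|\zeta\|=O(\eta\ell c_q),\qquad\|\zeta\|_6=O(\eta c_q).$$
So the first overlap vector is $2\ell$-good.

Now let $c=U^\top z$ be $\rho$-good with $2\le\rho\le2\ell$, scaled so that $c_q=1$. The next overlap vector is $c'=(I+\Delta)c^{\circ3}+\zeta$, with $\|\zeta\|_\infty=O(\xi\rho^3)$. By (4),
$$\|\zeta\|=O(\eta\rho^3/\ell^2)=O(\eta\rho),\qquad\|\zeta\|_6=O(\eta\rho k^{-1/3})=O(\eta).$$
This is where $k^2\ell^4$ samples are needed. Since $\|c_{-q}^{\circ3}\|=\|c_{-q}\|_6^3$, we obtain
$$c'_q=1+O(\eta),\qquad\|c'_{-q}\|_6\le\|c_{-q}\|_6^3+O(\eta),\qquad\|c'\|\le\tfrac98+O(\eta\rho).$$
Thus $c'$ is $\max\{2,\rho/2\}$-good, and the ratio $\|c_{-q}\|_6/c_q$ halves up to an additive $O(\eta)$. After $O(\log d)$ steps we have an $O(\eta)$-probe. ∎

#### Dense networks

Using the estimate of $Q^\top MQ$ from line 1, put $P=(Q^\top\widehat MQ)^{-1/2}Q^\top$. The square matrix $A$ with columns $\|w_q\|^{1/2}Pu_q$ satisfies $AA^\top=I+O(\eta)$. It is therefore within $O(\eta)$ of an orthogonal matrix $[o_1\dots o_k]$.

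View 4-tensors as $k^2\times k^2$ matrices. Then $P^{\otimes4}T=(A\otimes A)Z(A\otimes A)^\top$ with $\|Z\|\le\kappa$. This is within $O(\eta)$ in operator norm of
$$T^\circ=\sum_q\|w_q\|^{-1}o_q^{\otimes4}.$$
So is $P^{\otimes4}\widehat T$, by Lemma 1 with $m=k^2$. By convex programming, find a symmetric tensor $\widetilde T$ within $O(\eta)$ of this estimate whose $k\times k^3$ unfolding has norm at most $2\kappa$. The tensor $T^\circ$ is feasible with slack.

Contract $\widetilde T$ with a standard Gaussian matrix $\Xi$ and take the top eigenvector. For fixed $q$, write $\Xi=g\,o_qo_q^\top+\Xi'$ with independent parts. The Gaussian series bound $\mathbb E\|\sum g_iA_i\|\le(2\|\sum A_i^2\|\log2k)^{1/2}$ [Tr15] and Jensen's inequality give $\mathbb E\|\widetilde T[\Xi']\|=O(\sqrt{\log k})$.

With inverse-polynomial probability, this norm is at most twice its mean and $g\ge\eta^{-1}\sqrt{\log k}$. The eigenvector is then $\pm o_q+O(\eta)$. Polynomially many trials therefore find every $o_q$.

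Accept a unit vector $o$ if $\|\widetilde T[oo^\top]-t\,oo^\top\|_F\le C\eta$ for some $t\ge1/(2\kappa)$. The successful trials pass. Conversely, $T^\circ[oo^\top]$ is diagonal in the basis $(o_q)$. So an accepted $oo^\top$ has off-diagonal part $O(\eta)$, and $o$ is within $O(\eta)$ of some $\pm o_q$. Keep one vector from each cluster, identifying opposite signs. The vectors $P^\top o$ are $O(\eta)$-probes. ∎

### 3.3 Sample complexity

If $n<dk$, exact recovery in model (1) has probability zero. Indeed, on each activation cell the labels are linear in $W$, so the conditional law of $W$ has no atoms. We now prove that the other term of $n^*$ is needed.

**Theorem 2.** *There is an absolute constant $C_0$ such that the following holds in model (1), for all $k\le d$ and $D\ge1$. Put $\Lambda=C_0D\log(2d)$, and suppose that*
$$\lambda\ge\Lambda^{20},\qquad n\le k^2\lambda^4/\Lambda^{80}.$$
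*With probability at least $1-d^{-10}$ over the inputs $X$, every estimator $\widehat W$ whose entries are polynomials of degree at most $D$ in $(y,\,W\mathbf1,\,WW^\top)$ satisfies*
$$\mathbb E\big[\|\widehat W-W\|_F^2\,\big|\,X\big]\ \ge\ \Big(1-\frac{4\Lambda^8}{\lambda^2}\Big)\,\mathbb E\|\mathbf I-W\|_F^2 .$$
*The coefficients of the polynomials may depend arbitrarily on $X$.*

For polylogarithmic $D$, this matches Corollary 1. In the excluded range $\lambda<\Lambda^{20}$, we already have $n^*=\widetilde O(dk)$. If $\gamma$ is a positive power of $k$, $d\le\mathrm{poly}(k)$, and $n$ is polynomially below $k^2\lambda^4$, the theorem excludes degrees up to a power of $k$.

*Proof.* Adding samples only helps, so assume $k^2\le n\le k^3$. By homogeneity, we may rescale each label so that the $x_a$ are unit vectors and
$$w_q=\mu e_q+g_q,\qquad\mu=\sqrt k/\gamma,\qquad g_q\sim\mathcal N(0,I_d).$$
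Put $\omega=\Lambda^3/\sqrt k$, $\varepsilon=\Lambda^4/\lambda$ and $\chi=\sqrt n\,\omega^2\varepsilon^2$. The hypotheses give
$$\mu\omega\le\varepsilon/\Lambda,\qquad\omega\le\varepsilon^2,\qquad\varepsilon\le\Lambda^{-16},\qquad\chi\le\Lambda^{-26}.\tag{7}$$

**Step 1: the inputs.** With probability at least $1-d^{-10}$, for all $a\ne b$, all $q$, and all traceless symmetric $Z$,
$$|\langle x_a,x_b\rangle|\le\omega,\quad|\langle x_a,e_q\rangle|\le\omega,\quad\|X\|\le\omega\sqrt n,\quad\sum_a(x_a^\top Zx_a)^2\le\omega^4n\|Z\|_F^2.\tag{8}$$
The first two are spherical tail bounds. For the last two, use the matrix Chernoff bound [Tr15]. A sum of independent positive semidefinite matrices of norm at most 1, whose mean has norm $m$, has norm above $t\ge m$ with probability at most $\dim\cdot(em/t)^t$. Here $m\le n/d$ and $m\le2n/d^2$, respectively. Fix $X$ satisfying (8).

**Step 2: tilting.** Let $\phi$ be $\sigma$ minus its Hermite components of degree at most 2. It is even, orthogonal to cubic polynomials, and bounded by $C(1+z^2)$ in absolute value. With $z_{qa}=\langle w_q,x_a\rangle$, all observations are affine functions of
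$$Y=\sum_q\big(w_q,\ w_qw_q^\top,\ (\phi(z_{qa}))_{a\le n}\big).$$

Tilt the prior by the exponential of a small linear functional of $Y$. The neurons remain independent. After completing the square, $w_q$ has law proportional to
$$\exp\Big(\sum_a\tau_a\phi(z_{qa})\Big)\cdot\mathcal N(\nu+\mu\Sigma e_q,\ \Sigma),\qquad\Sigma=I+\Theta.$$
The triple $(\nu,\Theta,\tau)$ is an analytic coordinate system for the tilt near zero.

Let $\mathcal M$ be the space of symmetric matrices $S+\vartheta I$, with $S$ traceless and squared norm $\|S\|_F^2+\vartheta^2$. This norm is at most the Frobenius norm. Put
$$s=(\nu/\varepsilon,\ \Theta/\omega,\ \tau/\omega)\in\mathcal H:=\mathbb R^d\oplus\mathcal M\oplus\mathbb R^n.$$
Write $\mathbb E_s$ for the tilted expectation, and $\equiv$ for equality of Taylor series in $s$ through degree $D$.

Consider a series $f(s)=\sum_mf_ms^{\otimes m}$ with values in a Euclidean space, where each $f_m$ is a possibly random linear map on $\mathcal H^{\otimes m}$. Define
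$$\|f\|_\star=\sum_{m\le D}\big\|\mathbb E_0f_mf_m^\top\big\|^{1/2}.$$
We take $f_m$ symmetric; any other representation gives an upper bound. For deterministic series, this is a sum of operator norms, and $\|f\otimes f'\|_\star\le\|f\|_\star\|f'\|_\star$.

**Step 3: one neuron.** Let $p$ be the least even integer above $5\log_2k$, and let $h=\mathrm{He}_p/\sqrt{p!}$. For a standard Gaussian, $\theta=\mathbb E[\phi h]$ satisfies
$$\theta^2=\frac{((p-3)!!)^2}{2\pi\,p!}\ge\frac1{2\pi p^3}\ge\Lambda^{-3}.$$
Let $h_q=(h(z_{qa}))_a$. Put $\bar g_q=\mathbb E_sg_q$, $\Sigma_q=\operatorname{Cov}_s(g_q)\in\mathcal M$ and $J_q=\mathbb E_sh_q$. Lemma 5 proves
$$\|\bar g_q-\nu\|_\star\le\frac{3\varepsilon}\Lambda,\qquad\|\Sigma_q-\Sigma\|_\star\le\frac\omega\Lambda,\qquad\|J_q-\theta\tau\|_\star\le\frac\omega{\Lambda^3}.\tag{9}$$
In particular, $\|\bar g_q\|_\star\le2\varepsilon$.

We also need $\|\operatorname{Cov}_0(h_q)\|\le4$. For unit-variance Gaussians $z,z'$ with means $m,m'$ and correlation $\rho$,
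$$|\mathbb E\,h(z)h(z')|=\Big|\sum_i\binom pi\frac{\rho^i(mm')^{p-i}}{(p-i)!}\Big|\le(|\rho|+|mm'|)^p.$$
So $\mathbb E_0h_qh_q^\top$ has diagonal at most $(1+\varepsilon^2)^p\le3$, and absolute off-diagonal row sums at most $n(2\varepsilon^2)^p\le1$. This gives the bound.

**Step 4: estimating the tilt from a block.** Choose $2D$ disjoint blocks of $b\ge k/(4D)$ neurons. Then $b^{-1/2}\le\omega\Lambda^{-5/2}$. Averaging over $q$ in any one block gives the exact identities
$$\begin{aligned}
\nu&=\mathbb E_s\operatorname{avg}_q\big[g_q-(\bar g_q-\nu)\big],\\
\Theta&=\mathbb E_s\operatorname{avg}_q\big[(g_qg_q^\top-I)-\operatorname{sym}(g_q\bar g_q^\top)-(\Sigma_q-\Sigma)\big],\\
\theta\tau&=\mathbb E_s\operatorname{avg}_q\big[(h_q-J_q(0))-(J_q-J_q(0)-\theta\tau)\big].
\end{aligned}$$

Under $\mathbb E_0$, the first term on each line is an average of independent centered vectors. Its $\star$-norm is at most $2b^{-1/2}$.

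The average of $g_q\bar g_q^\top$ has $\star$-norm at most $2\varepsilon(D+1)b^{-1/2}$. Indeed, if $\bar g_{q,m}$ is the degree-$m$ coefficient of $\bar g_q$, then for every matrix $Z$,
$$\mathbb E_0\big\|\operatorname{avg}_q\bar g_{q,m}^\top Z^\top g_q\big\|^2\le b^{-1}\max_q\|\bar g_{q,m}\|^2\,\|Z\|_F^2.$$

The remaining terms are bounded by (9). Divide the three lines by $\varepsilon$, $\omega$ and $\theta\omega$, and stack them. Block $i$ then yields a random series $\Phi_i$ with
$$\mathbb E_s\Phi_i(s)\equiv s,\qquad\|\Phi_i\|_\star\le9/\Lambda\le1/2.$$

**Step 5: the certificate.** Fix an entry $g$ of some $g_q$. The series $\mathbb E_sg$ has $\star$-norm at most $2\varepsilon$. Lemma 4 gives a random variable $\Psi$, not depending on $s$, with
$$\mathbb E_s\Psi\equiv\mathbb E_sg,\qquad\|\Psi\|_{L^2}\le2\varepsilon.$$
Multiply $\mathbb E_s(g-\Psi)\equiv0$ by the normalizing constant of the tilt, and differentiate in the original tilt parameters. This shows that $g-\Psi$ is orthogonal to every polynomial $F(Y)$ of degree at most $D$.

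Hence $|\mathbb E Fg|\le2\varepsilon\|F\|_{L^2}$, and so $\mathbb E(F-g)^2\ge1-4\varepsilon^2$. Summing over the $dk$ entries proves the theorem. ∎

## 4 Discussion

A shortcut keeps saving samples long after the identity has stopped being close to the teacher. The cost grows as the fourth power of the relative size of the residual, until that size reaches $k^{1/4}$.

The results have limits. Theorem 2 concerns estimation of the weights by low-degree polynomials. It is evidence of hardness for general polynomial-time algorithms, and such evidence is known to fail in some other problems [JV26]. For $\gamma\gtrsim\sqrt k$, the column order is itself unidentifiable and the theorem says little. Corollary 1 excludes square teachers, which can be ill-conditioned.

It remains open whether AM or gradient descent, started directly at the identity, attains the same threshold. The corresponding question for several residual layers is also open.

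## Appendix A. Key Lemmas

Lemmas 1–3 use the setting of Theorem 1.

**Lemma 1.** *Let $r(x)$ have level $\delta$. Let $H(x)$ be a matrix with at most $m\le\xi^{-2}$ rows and columns, whose entries are polynomials of degree at most 4. Suppose $\mathbb E\langle H,Z\rangle^2=O(\|Z\|_F^2)$ for all $Z$. Then the mean of $N$ copies of $rH$ is within $O(\delta\xi\sqrt m)$ of $\mathbb E[rH]$, with probability at least $1-d^{-20}$.*

*Proof.* Take $p=C\log d$, and note that $N\le d^5$. Symmetrization and the matrix moment inequality [CGT12, Theorem A.1] bound the $L^p$ norm of the error by
$$C\sqrt{pv/N}+CpN^{1/p-1}\big\|\,\|rH\|\,\big\|_{L^p},\qquad v=\max\{\|\mathbb Er^2HH^\top\|,\|\mathbb Er^2H^\top H\|\}.$$

For a unit vector $z$, Gaussian hypercontractivity gives $\|Hz\|=O(p^2\sqrt m)$ outside an event of probability $e^{-p}$. By Hölder's inequality, that event contributes $O(\delta^2k^2me^{-p/2})$ to $\mathbb Er^2\|Hz\|^2$. The same holds for $H^\top$, so $v=O(p^4\delta^2km)$.

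Hypercontractivity also gives $\|\,\|rH\|_F\|_{L^p}=O(p^{5/2}\delta km)$. The $L^p$ error is therefore $O(\delta\xi\sqrt m+\delta\xi^2m)$. Apply Markov's inequality. ∎

**Lemma 2.** *After the empirical affine fit is removed, $f_W$ has level $O(1)$. If $\|V\|\le2\kappa$ and $\max_q\|v_q-w_q\|\le\delta\le1/(2\kappa)$, then $f_W-f_V$ has level $O(\delta)$ after the same operation. Each claim fails with probability $O(d^{-20})$.*

*Proof.* Let $r=f_W-f_V$, and let $r_\perp$ be its component orthogonal to affine functions. Since $|r|\le\sum_q|\langle w_q-v_q,x\rangle|$, both functions have $L^p$ norm $O(\delta k\sqrt p)$.

Integrating along the segment from $V$ to $W$ writes $r$ as an average of functions $\sum_qF_q$, where
$$F_q=\mathbb 1\{\langle b_q,x\rangle>0\}\,\langle w_q-v_q,x\rangle.$$
The $b_q$ are unit vectors forming a matrix of norm at most $4\kappa^2$.

The function $F_q$ is affine along $b_q^\perp$. So each of its Hermite coefficient tensors of order at least 2 splits orthogonally into two parts, one with $b_q$ in the first slot and one with $b_q$ in the second. For either kind of part,
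$$\Big\|\sum_qb_q\otimes A_q\Big\|_F^2\le16\kappa^4\sum_q\|A_q\|_F^2.$$
Summing over orders, and using $\|F_q\|_{L^2}\le\delta$, gives $\|r_\perp\|_{L^2}=O(\delta\sqrt k)$. For $r=f_W$, the same bounds hold with $\delta=1$, by the Poincaré inequality and $\|\nabla f_W\|\le\kappa\sqrt k$.

Finally, the empirical second moment of $(1,x)$ is at least $I/2$, except with probability $e^{-d}$. Lemma 1, applied to $r_\perp$ and $H=(1,x)$, shows that the fitted coefficients have error $O(\delta)$. This preserves the level. ∎

**Lemma 3.** *With the true activation patterns and $Cdk$ samples, the matrix $B$ has full column rank with probability at least $1-e^{-dk}$.*

*Proof.* Fix $V$ with some $v_q\ne0$, and let $F(x)=\sum_j\mathbb 1\{\langle w_j,x\rangle\ge0\}\langle v_j,x\rangle$. Choose a unit vector $z$ orthogonal to all $w_j$ with $j\ne q$, such that $\langle w_q,z\rangle\ge1/\kappa$. Write $x=x'+tz$ with $x'\perp z$.

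As a function of $t$, $F$ is affine on each side of a point $t_0$, and $|t_0|\le\kappa^2$ with probability at least $1/2$. For almost every $x'$, the two affine functions differ, so at least one is nonzero. Hence $\mathbb P(F\ne0)$ is bounded below by a constant depending only on $\kappa$.

Each new row therefore raises a deficient rank with constant probability. A Chernoff bound finishes the proof. ∎

Lemmas 4 and 5 use the setting of Theorem 2.

**Lemma 4.** *Suppose $\Phi_1,\dots,\Phi_{2D}$ depend on disjoint blocks of neurons, with $\mathbb E_s\Phi_i(s)\equiv s$ and $\|\Phi_i\|_\star\le1/2$. Then every deterministic scalar series $f$ admits a random variable $\Psi$ with $\mathbb E_s\Psi\equiv f(s)$ and $(\mathbb E_0\Psi^2)^{1/2}\le\|f\|_\star$.*

*Proof.* Truncate all series at degree $D$. The constant coefficient of $\Phi_i$ is centered. Let $R_i$ be the mean of its linear coefficient, and replace $\Phi_i$ by $(I-R_i)^{-1}(\Phi_i-R_is)$. The identity is preserved, the norm is at most 1, and the coefficients $\Phi_{i,0}$ and $\Phi_{i,1}$ are now both centered.

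Start from $f$. At step $i$, in every term $\langle A,s^{\otimes m}\rangle$ with $m\ge1$, replace the first factor $s$ by $\Phi_i(s)$ and expand. The tensor $A$ depends only on earlier blocks. By independence, the tilted expectation is unchanged through degree $D$. Also,
$$\mathbb E_0\|(\Phi_{i,l}^\top\otimes I)A\|^2\le\|\mathbb E_0\Phi_{i,l}\Phi_{i,l}^\top\|\ \mathbb E_0\|A\|^2.$$
So the sum of the $L^2$ norms of all coefficients never increases. Let $\Psi$ be the constant term after $2D$ steps. It has the required norm.

Any other term underwent $2D$ substitutions, of degrees $l_1,\dots,l_{2D}$. Its final degree is $m+\sum_i(l_i-1)\ge1$, where $m\ge1$ was its initial degree. Each $l_i\le1$ contributes a further factor $O(\|s\|)$ to its tilted expectation, because that coefficient is centered.

If $j$ of the $l_i$ are zero, the expectation therefore vanishes to order at least $j+1$, and also to order at least $1+2D-j$. One of these exceeds $D$. ∎

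**Lemma 5.** *Under (7) and (8), the bounds (9) hold.*

*Proof.* Fix $q$. Before the tilt by $\tau$, the vector $z=(z_{qa})_a$ is $\mathcal N(m,I+\Gamma)$, where
$$m_a=\langle x_a,\ \mu e_q+\nu+\mu\Theta e_q\rangle,\qquad\Gamma_{ab}=\langle x_a,x_b\rangle-\delta_{ab}+x_a^\top\Theta x_b.$$
As series in $s$, these satisfy
$$\|m_a\|_\star\le3\varepsilon,\qquad\|\Gamma_{ab}\|_\star\le3\omega,\qquad\|\tau_a\|_\star=\omega.\tag{10}$$

For $z\sim\mathcal N(m,I+\Gamma)$, define
$$\mathcal Z=\mathbb E\,e^{\sum_b\tau_b\phi(z_b)},\qquad K=\log\mathcal Z,\qquad J_a=\mathcal Z^{-1}\,\mathbb E\big[h(z_a)e^{\sum_b\tau_b\phi(z_b)}\big].$$
We expand these in $\tau$ through degree $D$. Each coefficient involves at most $D+1$ coordinates, and on those coordinates $I+\Gamma$ is invertible.

An extra tilt by $\langle v,g_q\rangle$ shifts $m$ by $X\Sigma v$. With derivatives taken in $m$, it follows that
$$\bar g_q\equiv\nu+\mu\Theta e_q+\Sigma X^\top\nabla K,\qquad\Sigma_q\equiv\Sigma+\Sigma X^\top(\nabla^2K)X\Sigma,\qquad J_q\equiv(J_a)_a.\tag{11}$$

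*(i) Which monomials occur.* View a monomial in $(m,\Gamma,\tau)$ as a graph on the sample indices. A factor $\Gamma_{ab}$ is an edge, with one leg at each end. A factor $m_a$ is a single leg at $a$. A factor $\tau_a$ is a mark at $a$. In $J_a$, the root $a$ always counts as a vertex.

When $\Gamma$ is block diagonal, $K$ splits as a sum, and $J_a$ depends only on the block of $a$. So every graph in $K$ or $J_a$ is connected.

Suppose a monomial has $\alpha_a$ marks and $l_a$ legs at each $a$. By Gaussian integration by parts, its coefficient in $\mathcal Z$ is a multiple of $\prod_a\mathbb E[\phi^{\alpha_a}\mathrm{He}_{l_a}]$. It vanishes unless each pair $(\alpha_a,l_a)$ lies in
$$\{(0,0)\}\ \cup\ \{(1,l):l\ge4\text{ even}\}\ \cup\ \{(\alpha,l):\alpha\ge2,\ l\text{ even}\}.$$
This set is closed under addition. So the same restriction holds in $K$, and at the non-root vertices of $J_a$. In particular, any such vertex that has a leg is marked and satisfies
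$$l_a+2\alpha_a\ge6.\tag{12}$$
Similarly, an unmarked root has $p$ legs.

*(ii) Size of the coefficients.* Restrict to $j\le D+1$ coordinates, and let all variables be complex with modulus at most $1/(Cj^2)$. The density of $\mathcal N(m,I+\Gamma)$ times $e^{\sum\tau_a\phi(z_a)}$, divided by the standard density, equals $e^F$ with
$$|F|\le\frac1{100j}\sum_a(1+z_a^2).$$
By convexity, $\|e^F-1\|_{L^2}\le1/2$. Thus $K$ and $J_a$ are holomorphic and bounded by 3 on this polydisc. There are at most $3j^2$ variables. By Cauchy's estimates, the coefficients of degree $i\ge1$ have absolute sum at most $(Cj^4)^i$.

Put $\bar\varepsilon=\Lambda^4\varepsilon$, $\bar\omega=\Lambda^4\omega$ and $\beta=(\bar\omega\bar\varepsilon)^2$. Then $\bar\omega\le\bar\varepsilon^2\le1/4$ and $\sqrt n\,\beta=\Lambda^{16}\chi\le1/2$.

For a monomial, let $E$ count its edges and marks, and let $L=\sum_a(l_a+2\alpha_a)$. It has $L-2E$ factors $m_a$. Now take any collection of monomials on a fixed vertex set, differentiate it $r\le2$ times in $m$, and substitute the series in $s$. By (10) and the coefficient bound, the result has $\star$-norm at most
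$$\varepsilon^{-r}\max\ \bar\varepsilon^{\,L}\,(\bar\omega/\bar\varepsilon^2)^{E}.\tag{13}$$
The maximum is over the monomials that survive, with $L$ and $E$ counted before differentiation. Here we used $\sum_{i\ge1}i^2(3Cj^4/\Lambda^4)^i\le1$. Since $t_a:=\tau_a/\omega$ has norm 1, the same bound holds after one factor $t_a$ is removed at each marked vertex.

*(iii) Summing over vertex sets.* Let $\mathbf a$ range over tuples of $i\in\{0,1,2\}$ distinct indices. Suppose
$$F_{\mathbf a}=\sum_{A\supseteq\mathbf a}\Big(\prod_{a\in A}t_a\Big)f_{\mathbf a,A},\qquad\|f_{\mathbf a,A}\|_\star\le B\beta^{|A|-i}.$$
We claim that the vector series $(F_{\mathbf a})_{\mathbf a}$ has $\star$-norm at most $\Lambda B$.

Fix $j=|A|$, and list each $A$ starting with $\mathbf a$. In each degree, the coefficient tensors of different pairs $(\mathbf a,A)$ then begin with different products of basis vectors, so they are orthogonal. The vector series indexed by these pairs therefore has norm at most $(D+1)B\beta^{j-i}$. Summing over $A$ is a linear map of norm at most $n^{(j-i)/2}$. Summing over $j$ gives $2(D+1)B\le\Lambda B$.

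A monomial of $K$ that has $j$ vertices and survives differentiation has $L\ge6j$, by (12). It has $E\ge2j-1$, by connectivity. So (13) is at most $\varepsilon^{-r}\beta^{j-1}\bar\omega\bar\varepsilon^4$, and the claim gives
$$\|\nabla K\|_\star\le\Lambda^{21}\omega\varepsilon^3,\quad\|(\partial_a^2K)_a\|_\star\le\Lambda^{21}\omega\varepsilon^2,\quad\|(\partial_a\partial_bK)_{a\ne b}\|_\star\le\Lambda^{37}\omega^3\varepsilon^4.\tag{14}$$

*(iv) The bound on $J_q$.* Consider a monomial of $J_a$, other than $\theta\tau_a$, with $j$ non-root vertices.

If the root is marked, then $L\ge6j+3$ and $E\ge2j+1$, so (13) is at most $\beta^j\bar\omega\bar\varepsilon$. By (iii) with $i=1$, these monomials contribute at most $\Lambda^9\omega\varepsilon$.

If the root is unmarked, then $L\ge6j+p$ and $E\ge2j$, so (13) is at most $\beta^j\bar\varepsilon^p$. By (iii) with $i=0$, applied to each root separately, these contribute at most $n\Lambda2^{-p}\le\Lambda k^{-2}$.

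By (7), the total is at most $\omega/\Lambda^3$.

*(v) The bounds on $\bar g_q$ and $\Sigma_q$.* Write $\Sigma=(1+\omega\vartheta)I+\omega S$, where $S$ and $\vartheta$ are coordinates of $s$. The linear map $S\otimes c\mapsto SX^\top c$ has norm at most $\|X\|_F=\sqrt n$. With (8), this shows that applying $\Sigma X^\top$ to one index of a series multiplies its norm by at most $3\omega\sqrt n$. By (11) and (14),
$$\|\bar g_q-\nu\|_\star\le2\mu\omega+3\Lambda^{21}\chi\varepsilon\le3\varepsilon/\Lambda.$$
In the same way, the off-diagonal part of $\nabla^2K$ contributes at most $9\Lambda^{37}\chi^2\omega$ to $\|\Sigma_q-\Sigma\|_\star$.

The diagonal part is $\sum_ac_a(\Sigma x_a)(\Sigma x_a)^\top$, with $c_a=\partial_a^2K$. Expanding $\Sigma$ produces three linear maps:

- The map $c\mapsto\sum_ac_ax_ax_a^\top$ has norm at most $2\omega^2\sqrt n$ into $\mathcal M$. Its traceless part is bounded by (8), and its scalar part has norm $\sqrt n/d$.
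- The map $S\otimes c\mapsto\omega\sum_ac_aSx_ax_a^\top$ has norm at most $\omega\|X\|\le\omega^2\sqrt n$.
- The map $S\otimes S'\otimes c\mapsto\omega^2\sum_ac_a(Sx_a)(S'x_a)^\top$ has norm at most $\omega^2\sqrt n$.

The last two bounds follow by taking adjoints. The diagonal part thus contributes at most $C\Lambda^{21}\chi\omega$. By (7), $\|\Sigma_q-\Sigma\|_\star\le\omega/\Lambda$. ∎
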